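\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Sizing the Model Pool under Concept Drift\\ via Minimax Regret}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners that handle concept drift by model reuse keep a pool of previous models and discard one whenever the pool is full. We study how large the pool has to be. Each of $T$ new models costs its distance to the convex hull of the $K$ stored ones. The benchmark is a pool of $h$ models that knows the future and reuses its nearest member. For $K\ge4h$ and any model sequence fixed in advance, a simple randomized eviction rule has competitive ratio $O(1+hR_n/K)$ in every normed space. Here $n=\min\{K,\lceil\log_2T\rceil\}$, and $R_n$ is, up to a factor of two, the minimax regret of $n$ rounds of online linear optimization in that norm. For $T$ at least a constant times $K^2$, we prove a matching lower bound for all learners that use convex combinations, in a direct sum of $O(K^3)$ copies of the space. Consequently, a fixed ratio $\rho\ge3$ on streams of unlimited length takes $\Theta(h^2)$ models in infinite-dimensional Hilbert space and $\Theta(h^{\max\{2,p\}})$ models in $\ell_p$, $1<p<\infty$. In a general Banach space, a ratio independent of $h$ is attainable with a pool size independent of $T$ if and only if $R_n=o(n)$.
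\end{abstract}

\section{Introduction}

When the distribution of a data stream changes, the new concept often resembles one that was seen before~\citep{gama}. The \textsc{Condor} approach of \citet{condor} exploits this by model reuse. It splits the stream into epochs, keeps a pool of models from earlier epochs, learns weights over the pool, and builds the next model as a correction to the weighted combination.

Its regret analysis compares the learner with the best of \emph{all} previous models and assumes that they are all available. The algorithm, however, stores only the newest $K$. The alternative mentioned by its authors is to store the most diverse ones~\citep{sun}. Neither choice comes with a guarantee, and both recency and greedy diversity can be arbitrarily bad (Remark~\ref{rem:heuristics}). Which models should be kept, and how many? In particular, can a pool of fixed size serve a stream that never ends?

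We study this question by competitive analysis. The learner pays the norm of each correction, that is, the distance from the new model to the convex hull of its pool. This quantity controls the regret in the epoch (Lemma~\ref{lem:epoch}). The benchmark knows the whole stream, stores $h$ models and reuses the single best one in each epoch. Its cost $P_h$ is at most the path length of the model sequence. It stays small when up to $h$ concepts at a time drift, recur, branch and disappear.

We show that the answer is governed by $R_n$, the sequential Rademacher complexity of the norm, which is the minimax regret of online linear optimization up to a factor of two. Our rule evicts a model with probability inversely proportional to its distance from the convex hull of the others. For $K\ge4h$ and a sequence of $T$ models fixed in advance, its competitive ratio is
\begin{equation}\label{eq:law}
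O\Big(1+\frac{h\,R_n}{K}\Big),\qquad n=\min\{K,\lceil\log_2T\rceil\},
\end{equation}
in every normed space (Theorem~\ref{thm:upper}). For $T\ge CK^2$, no learner that uses convex combinations does better in a direct sum of $O(K^3)$ copies of the space. In Euclidean space of dimension at least $66K$, arbitrary linear combinations do not help either (Theorem~\ref{thm:lower}).

For spaces that contain their own direct sums, such as $\ell_p$, this gives a simple principle. \emph{The pool size needed for a constant ratio on unlimited streams is the number of rounds an online learner needs to bring its average regret down to order $1/h$.} In Hilbert space this number is $\Theta(h^2)$, and $O(h^2/\epsilon^4)$ models give ratio $1+\epsilon$. Among all Banach spaces, pools of bounded size achieve a ratio independent of $h$ exactly in those where online linear optimization is learnable (Theorem~\ref{thm:char}). We know of no earlier rule with a ratio independent of both $h$ and $T$ and a pool size independent of $T$.

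Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:approach} gives the setting and the algorithm, Section~\ref{sec:analysis} the analysis, and Section~\ref{sec:conclusion} the conclusion. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textsc{Concept Drift and Model Reuse.} Pools of previous models are usually managed by age, accuracy or diversity~\citep{condor,sun,anderson}. The benefit of learning a correction to given models is quantified by hypothesis transfer theory~\citep{kuzborskij}. Dynamic regret bounds charge the path length of the comparators~\citep{zinkevich,jadbabaie}, so a return to an old concept is charged in full. Long-term memory bounds discount such returns when the set of concepts is fixed~\citep{bousquet,herbster}, and \citet{assos} give conditional computational limits for bounds of that kind. Our benchmark allows the set of concepts to evolve, and the resource we study is the number of stored models.

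\textsc{Caching and Warm Starts.} Comparing an online cache with a smaller offline cache goes back to \citet{sleator}. Our eviction probabilities are those of the Harmonic algorithm of \citet{raghavan}, applied to distances from a convex hull. In the $k$-server problem a server leaves its old position, whereas a reused model may stay in the pool. For that problem, no number of extra servers gives a deterministic algorithm a ratio independent of $h$~\citep{bienkowski}. Similarity caching charges a fixed price for each insertion~\citep{neglia}.

The closest formulation is that of \citet{srinivas}. They warm-start an algorithm from previous solutions and are $O(h^4\ln^2h)$-competitive with $h$ moving predictions in any metric space. Their memory is unrestricted and their cost includes the search among starting points, so the ratios are not directly comparable. Our benchmark covers theirs up to a factor of two, because a pool can keep the last model served by each moving prediction.

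\textsc{Online Learning and Geometry.} The link between regret, martingales and uniform convexity is due to \citet{pisier75}, \citet{srebro} and \citet{rakhlin}, and we use the sequential symmetrization of the last paper. Our upper bound doubles a tree into a tour, as is standard for online Steiner trees~\citep{imase}. It then sums the deviations of the tour from its chords, in the spirit of the traveling salesman theorem of \citet{jones}. Our lower bound uses the classical device of integrating a martingale into a curve~\citep{pisier16}. What is new is the connection between these tools and eviction, in both directions.

\section{Proposed Approach}\label{sec:approach}

Models are vectors in a real normed space $X\ne\{0\}$. The stream has $T\ge2$ epochs with given boundaries. The initial model is $u_0=0$, and a training procedure returns a model $u_t$ at the end of epoch $t$. A pool is a set of indices, and $\conv\HH$ denotes the convex hull of $\{u_j:j\in\HH\}$.

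\begin{definition}
An \emph{$h$-schedule} is a sequence of pools with $\OO_0=\{0\}$, $\OO_t\subseteq\OO_{t-1}\cup\{t\}$ and $1\le|\OO_t|\le h$. Its cost is
\[
\cost(\OO)=\sum_{t=1}^T\min_{j\in\OO_{t-1}}\|u_t-u_j\|.
\]
We write $P_h$ for the least cost of an $h$-schedule.
\end{definition}

The learner chooses a $K$-schedule $(\HH_t)$ online and pays
\[
\ALG=\sum_{t=1}^T\delta_t,\qquad \delta_t=\dist(u_t,\conv\HH_{t-1}).
\]
It is \emph{$\rho$-competitive} if $\E[\ALG]\le\rho P_h$ for every fixed model sequence. The approach has two modules.
\begin{enumerate}
\item[(1)] $\mathtt{PoolUpdate}$ decides which model to evict. It works in any norm.
\item[(2)] $\mathtt{Predict}$ uses the pool within an epoch. It is assembled from known algorithms, and we describe it for inner product spaces.
\end{enumerate}

\subsection{Pool Update by Harmonic Eviction}

Let $\HH_t^+=\HH_{t-1}\cup\{t\}$. If this set has $K+1$ members, we compute
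\begin{equation}\label{eq:rule}
d_j=\dist\big(u_j,\conv(\HH_t^+\setminus\{j\})\big),\qquad \lambda_t=\Big(\sum_{j\in\HH_t^+}\frac1{d_j}\Big)^{-1},
\end{equation}
and evict $j$ with probability $\lambda_t/d_j$. If some $d_j$ is zero, we evict one such $j$ and set $\lambda_t=0$. We also set $\lambda_t=0$ when no eviction is needed. An update solves $K+1$ convex programs in $K$ variables. The rule keeps no state besides the pool and does not know $h$ or $T$.

\subsection{Prediction by Weights and a Correction}

Suppose that an epoch has at most $m$ rounds and that the predictions $\ip{u_j}{x}$ lie in $[-M,M]$. On an instance $x$ we predict $\hat y=\ip{\sum_j\beta_ju_j+z}{x}$. After seeing $y$, we take a subgradient $\zeta$ of the loss $\ell(\cdot,y)$ at $\hat y$. The weights $\beta$ follow exponential weights~\citep{cesa} with losses $\zeta\ip{u_j}{x}$ and step size $\sqrt{2\ln K/m}/M$. The correction $z$ follows the coin-betting algorithm of \citet{orabona} with loss vectors $\zeta x$. Algorithm~\ref{alg} gives the whole procedure.

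\begin{algorithm}[t]
\caption{Model reuse with harmonic eviction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Pool size $K$.
\STATE $\HH_0\leftarrow\{0\}$;
\FOR{$t=1$ \textbf{to} $T$}
\STATE Run $\mathtt{Predict}$ on epoch $t$, starting from uniform weights on $\HH_{t-1}$ and $z=0$;
\STATE Obtain $u_t$ and set $\HH_t\leftarrow\HH_{t-1}\cup\{t\}$;
\IF{$|\HH_t|=K+1$}
\STATE Evict one index according to \eqref{eq:rule}; \quad // $\mathtt{PoolUpdate}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:heuristics}
Two natural rules have unbounded ratio for $h=2$ and every $K\ge2$. Let $e_1,e_2,\ldots$ be orthonormal. To defeat keeping the newest $K$ models, repeat $e_1$ followed by $K$ zeros. The rule pays $1$ per period, while $P_2=1$. To defeat evicting the model with the smallest $d_j$, present $e_1,\ldots,e_{K-1}$ and then alternate between $e_K/2$ and $0$. The rule never evicts $e_1,\ldots,e_{K-1}$, so its cost grows linearly in $T$, while $P_2\le K$.
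\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}

The analysis has three parts.
\begin{enumerate}
\item[(1)] Local analysis: the effect of one epoch, one eviction and one insertion.
\item[(2)] Global analysis: the competitive ratio and the dynamic regret.
\item[(3)] Optimality: lower bounds and the resulting pool sizes.
\end{enumerate}

\subsection{Local Analysis}

We first check that $\delta_t$ controls the regret in epoch $t$.

\begin{lemma}\label{lem:epoch}
Let $X$ be an inner product space, and let the loss be convex and $1$-Lipschitz in the prediction. Assume $\|x\|\le1$, $\|u_j\|\le B$ and $|\ip{u_j}{x}|\le M$ for all instances and models. Then the cumulative loss of $\mathtt{Predict}$ in epoch $t$ exceeds that of $u_t$ by at most
\[
\delta_t\sqrt{m\ln(1+96m^2B^2)}+M\sqrt{2m\ln K}+1 .
\]
\end{lemma}
\begin{proof}
Write $u_t=\sum_j\beta_j^*u_j+z^*$ with convex weights $\beta^*$ on $\HH_{t-1}$ and $\|z^*\|=\delta_t\le2B$. By convexity, the excess loss in a round is at most $\sum_j(\beta_j-\beta_j^*)\zeta\ip{u_j}{x}+\ip{z-z^*}{\zeta x}$. The first terms sum to at most $M\sqrt{2m\ln K}$~\citep[Theorem 2.2]{cesa}. The second terms sum to at most $\|z^*\|\sqrt{m\ln(1+24m^2\|z^*\|^2)}+1$, which is the coin-betting bound with initial wealth $1$~\citep{orabona}.
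\end{proof}

The harmonic probabilities make an eviction equally safe for every point of the space, including models that were discarded long ago.

\begin{lemma}[Eviction]\label{lem:evict}
For every $w\in X$, in expectation over the eviction in epoch $t$,
\[
\E[\dist(w,\conv\HH_t)]\le\dist(w,\conv\HH_t^+)+\lambda_t .
\]
\end{lemma}
\begin{proof}
If $\lambda_t=0$, the hull does not change. Otherwise let $\sum_j\beta_ju_j$ be a point of $\conv\HH_t^+$ nearest to $w$. If $j$ is evicted, replace $u_j$ by a nearest point in the hull of the other models. This moves the combination by $\beta_jd_j$. The expected movement is $\sum_j(\lambda_t/d_j)\beta_jd_j=\lambda_t$.
\end{proof}

Conversely, if the learner pays for having forgotten a point, the new model repairs the loss.

\begin{lemma}[Insertion]\label{lem:insert}
Let $w\in X$, $v=\|u_t-w\|$ and $\Delta=\dist(w,\conv\HH_{t-1})-\dist(w,\conv\HH_t^+)$. Then $\delta_t\le2v+\Delta$. In an inner product space, $\delta_t\le v+\Delta+\sqrt{2v\Delta}$.
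\end{lemma}
\begin{proof}
Let $\tilde w$ be a point of $\conv\HH_{t-1}$ nearest to $w$, and let $e=\|w-\tilde w\|$. Then $\delta_t\le\|u_t-\tilde w\|\le v+e$. Since $u_t\in\conv\HH_t^+$, we have $e-\Delta\le v$, which gives the first claim.

For the second, let $w'$ be the projection of $w$ onto the segment $[\tilde w,u_t]$, and let $e'=\|w-w'\|$. Then $e-\Delta\le e'\le\min\{e,v\}$. The projection inequality gives $\|u_t-w'\|\le v$ and $\|\tilde w-w'\|^2\le e^2-e'^2\le\Delta(\Delta+2v)$. Add the two distances.
\end{proof}

\subsection{Global Analysis}

It remains to bound $\sum_t\lambda_t$. This is where the geometry of the norm enters.

\begin{definition}[\citealp{rakhlin}]
The \emph{sequential Rademacher complexity} of $X$ is
\[
R_n=R_n(X)=\sup\ \E\Big\|\sum_{j=1}^n\varepsilon_j\,g_j(\varepsilon_1,\ldots,\varepsilon_{j-1})\Big\|_* ,
\]
where the $\varepsilon_j$ are independent uniform signs and the supremum is over functions $g_j$ with values in the unit ball of the dual space.
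\end{definition}

The minimax regret of $n$ rounds of online linear optimization over the unit ball of $X$, with losses of dual norm at most $1$, lies between $R_n$ and $2R_n$~\citep{rakhlin}. We use this fact only to interpret the results.

\begin{theorem}[Competitive Ratio]\label{thm:upper}
Let $X$ be any normed space and let $K\ge2h$. Set
\[
n=\min\{K,\lceil\log_2T\rceil\},\qquad \gamma=\frac{42\,h\,R_n}{K-2h+1}.
\]
For every fixed sequence $u_1,\ldots,u_T$, harmonic eviction satisfies
\[
\E[\ALG]\le(2+\gamma)\,P_h .
\]
In an inner product space, it satisfies $\E[\ALG]\le(1+\sqrt\gamma)^2P_h$.

More generally, suppose that $u_t$ and the pool $\OO_t$ of an $h$-schedule are functions of the outcomes of the evictions before epoch $t$. Then both bounds hold with $\E[\cost(\OO)]$ in place of $P_h$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It arranges the models of both pools on a tour whose length is paid for by the benchmark. For all but $2h$ of the stored models, an eviction cuts a corner of this tour, and $d_j$ is at most the height of the corner. Read backwards, the cuts turn the direction of the tour into a bounded martingale that makes $O(n)$ jumps on average. The heights add up to the variation of this martingale, which is bounded through $R_n$.

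\begin{remark}
In an inner product space $R_n\le\sqrt n$, so $\gamma\le84h/\sqrt K$ for $K\ge4h$. For $0<\epsilon\le1$, a pool of $O(h^2/\epsilon^4)$ models is therefore $(1+\epsilon)$-competitive, whatever the dimension and the length of the stream.
\end{remark}

\begin{remark}
The last part of Theorem~\ref{thm:upper} covers training procedures that use the pool, such as the biased regularization of \textsc{Condor}. In that case the benchmark may know all the data in advance, but not the outcomes of future evictions.
\end{remark}

Summing Lemma~\ref{lem:epoch} over the epochs and applying Theorem~\ref{thm:upper} gives a guarantee for the whole learner.

\begin{theorem}[Dynamic Regret]\label{thm:regret}
Under the assumptions of Lemma~\ref{lem:epoch}, suppose that the data, the epochs and the models $u_t$ do not depend on the evictions. Let $\mathrm{Regret}$ be the total loss of Algorithm~\ref{alg} minus the total loss of using $u_t$ throughout epoch $t$. Then, simultaneously for all $h\le K/2$,
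\[
\E[\mathrm{Regret}]\le(1+\sqrt\gamma)^2P_h\sqrt{m\ln(1+96m^2B^2)}+T\big(M\sqrt{2m\ln K}+1\big).
\]
\end{theorem}

\begin{remark}
The data may be arbitrary, and $u_t$ may be the best model for epoch $t$ in hindsight among those obeying the stated bounds. Restarting in every epoch gives the bound $O(TB\sqrt m)$. Up to logarithmic factors, a pool of $O(h^2)$ models replaces $TB$ by $P_h+TM$. This is a gain when concepts are reusable and predictions are much smaller than norms.
\end{remark}

\subsection{Optimality}

The lower bounds hold for learners that are stronger than eviction rules. Both kinds below may randomize and may use the whole history.

\begin{definition}
Before epoch $t$, a \emph{convex learner with budget $K$} chooses at most $K$ points of $\conv\{u_0,\ldots,u_{t-1}\}$, and it pays the distance from $u_t$ to their convex hull. A \emph{linear learner with budget $K$} chooses any subspace of dimension at most $K$, and it pays the distance from $u_t$ to that subspace.
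\end{definition}

Let $\ell_p^Q(X)$ denote $X^Q$ with the $\ell_p$ norm of the norms of the components. Its elements can be viewed as models with $Q$ outputs.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $1\le h\le K$, $T\ge CK^2$ and $n=\min\{K,\lceil\log_2T\rceil\}$.
\begin{enumerate}
\item[(i)] For every normed space $X$ and $p\in[1,\infty]$ there is $Q\le CK^3$ such that, for every convex learner with budget $K$, some sequence of $T$ models in $\ell_p^Q(X)$ has
\[
\E[\ALG]\ge c\Big(1+\frac{h\,R_n(X)}K\Big)P_h>0 .
\]
\item[(ii)] In Euclidean space of dimension at least $66K$, for every linear learner with budget $K$, some sequence of $T$ models has $\E[\ALG]\ge c\,(1+h\sqrt n/K)\,P_h>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
Suppose that, for some $p$, the space $X$ contains every $\ell_p^Q(X)$ isometrically. Then \eqref{eq:law} is the optimal ratio of convex learners up to absolute constants, for all $K\ge4h$ and $T\ge CK^2$. Examples are infinite-dimensional Hilbert space, $\ell_p$, $L_p$, and the space $\ell_p(Y)$ of sequences in an arbitrary normed space $Y$.
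\end{remark}

\begin{corollary}[Pool Sizes]\label{cor:sizes}
Fix $\rho\ge3$ and $1<p<\infty$. For all sufficiently large $h$, the least budget of a $\rho$-competitive convex learner has the following order, and harmonic eviction attains that order. The constants depend only on $\rho$ and $p$.
\begin{center}
\begin{tabular}{lll}\toprule
Model space & Number of epochs & Pool size\\\midrule
$\ell_2$ & unlimited & $\Theta(h^2)$\\
$\ell_2$ & $T\ge Ch^4$ & $\Theta(h\min\{h,\sqrt{\log T}\})$\\
$\ell_p$ & unlimited & $\Theta(h^{\max\{2,p\}})$\\
$\ell_1^d$ with $d\ge h^{13}$ & unlimited & $\Theta(h^2\log d)$\\\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
The values of $R_n$ are listed in Appendix~\ref{app:pre}. Theorem~\ref{thm:upper} gives ratio $3$ when $K\ge4h$ and $R_n/K\le1/(84h)$, which yields the upper bounds.

For the lower bounds, let $K$ be a small constant multiple of the stated size. Then $K\ge h$ for large $h$, and Theorem~\ref{thm:lower}(i) gives a ratio above $\rho$. A smaller budget does no better. In the first three rows we apply the theorem to the space itself. In the last row we apply it to $X=\ell_1^{\lfloor\sqrt d\rfloor}$ and its $\ell_1$-sum. For large $h$ we have $Q\le Ch^6\ln^3d\le\sqrt d$, so $\ell_1^Q(X)$ embeds in $\ell_1^d$.
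\end{proof}

The qualitative form of the result needs no direct sums. Recall that a Banach space is \emph{superreflexive} if and only if it has an equivalent uniformly convex norm.

\begin{theorem}[Characterization]\label{thm:char}
For a Banach space $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\rho<\infty$ such that, for every $h$, some convex learner with a finite budget $K(h)$ is $\rho$-competitive for all $T$.
\item[(b)] $R_n=o(n)$, that is, online linear optimization in $X$ has sublinear regret.
\item[(c)] $X$ is superreflexive.
\end{enumerate}
When they hold, harmonic eviction achieves (a) with $\rho=3$.
\end{theorem}

The equivalence of (b) and (c) is classical~\citep{pisier75,pisier16}. The new part is (a), which we prove in Appendix~\ref{app:char}.

\section{Conclusion}\label{sec:conclusion}

We analyzed an eviction rule for model pools whose competitive ratio is bounded, in every norm, by the minimax regret of that norm. The bound is optimal for $K\ge4h$ and $T\ge CK^2$ in spaces that contain their own direct sums. In Hilbert space, $\Theta(h^2)$ models are necessary and sufficient to stay within a constant factor of a clairvoyant pool of $h$ models on streams of any length.

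Two restrictions remain. Our benchmark reuses a single stored model in each epoch, as in the regret analysis of \citet{condor}, and we prove nothing against a benchmark that also combines models. Our rule is randomized, and we do not know whether a deterministic rule has the same ratio.

\appendix

\section{Prerequisite Knowledge and Technical Lemmas}\label{app:pre}

We write $\ip{g}{x}$ for the value of a functional $g$ at $x$. A functional $g$ \emph{norms} $x$ if $\|g\|_*\le1$ and $\ip gx=\|x\|$. By the Hahn--Banach theorem, every $x$ has such a functional.

It follows from the definition that $R_n$ is nondecreasing and subadditive, and that $1\le R_n\le n$. The following values are standard~\citep{cesa,srebro}.
\begin{itemize}
\item In an inner product space, $\sqrt{n/2}\le R_n\le\sqrt n$.
\item In $\ell_p$ with $1<p<\infty$, $R_n=\Theta_p(n^{1-1/\max\{2,p\}})$.
\item In $\ell_1^d$ with $d\ge2$ and $n\ge\ln d$, $R_n=\Theta(\sqrt{n\ln d})$.
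\end{itemize}

The next lemma is the sequential symmetrization of \citet{rakhlin}. We include its short proof.

\begin{lemma}\label{lem:sym}
Let $Z_1,\ldots,Z_n$ be martingale differences on a finite probability space, with values in the dual of $X$ and $\|Z_i\|_*\le a$. Then $\E\|\sum_iZ_i\|_*\le2aR_n$.
\end{lemma}
\begin{proof}
By scaling, let $a=1/2$. Define $\Phi_0(z)=\|z\|_*$ and
\[
\Phi_{j+1}(z)=\sup_{\|g\|_*\le1}\tfrac12\big(\Phi_j(z+g)+\Phi_j(z-g)\big).
\]
These functions are convex, and $\Phi_n(0)=R_n$. Let $Z$ have mean zero and norm at most $1/2$, and let $Z'$ be an independent copy. Then $Z-Z'$ is symmetric with norm at most $1$, so Jensen's inequality gives $\E\Phi_j(z+Z)\le\E\Phi_j(z+Z-Z')\le\Phi_{j+1}(z)$. Apply this conditionally to $Z_n,Z_{n-1},\ldots,Z_1$.
\end{proof}

Theorem~\ref{thm:char} uses two classical results.

\begin{lemma}[\citealp{pisier75,james}]\label{lem:classical}
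Let $X$ be a Banach space.
\begin{enumerate}
\item[(i)] If $X$ is superreflexive, then its dual has martingale type $r$ for some $r>1$. In particular, $R_n=O(n^{1/r})$.
\item[(ii)] If $X$ is not superreflexive, then for every $L$ there are vectors $x_1,\ldots,x_L$ and functionals $f_1,\ldots,f_L$, all of norm at most $1$, with $\ip{f_j}{x_i}=1/2$ for $j\le i$ and $\ip{f_j}{x_i}=0$ for $j>i$.
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Two lemmas prepare the proof.
\begin{enumerate}
\item[(1)] Lemma~\ref{lem:merge} is a deterministic inequality for repeatedly merged vectors.
\item[(2)] Lemma~\ref{lem:rent} applies it to the edges of a tour and bounds $\sum_t\lambda_t$.
\end{enumerate}
Throughout this appendix, $n=\min\{K,\lceil\log_2T\rceil\}$.

\subsection{An Inequality for Merged Vectors}

A \emph{weighted vector} is a pair $(a,w)$ with $a\in X$ and $\|a\|\le w$. \emph{Merging} $(a,w)$ and $(a',w')$ replaces them by $(a+a',w+w')$. The \emph{height} of this merge is $\|w'a-wa'\|/(w+w')$, read as $0$ if $w+w'=0$.

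\begin{lemma}\label{lem:merge}
Start from an empty collection of weighted vectors and perform insertions and merges in any order. Suppose that at most $2T$ insertions have positive weight, that their total weight is $W$, and that the collection never has more than $2K+1$ members. Then the heights sum to at most $21R_nW$.
\end{lemma}

\begin{proof}
A merge with a member of weight zero has height zero and changes nothing, so we ignore such members and assume $W>0$. The merges form a binary forest whose leaves are the insertions. Each node $\nu$ carries a pair $(a_\nu,w_\nu)$, and we put $m_\nu=a_\nu/w_\nu$. At an internal node $\nu$, call a child of smaller weight \emph{light} and denote it by $\nu'$, breaking ties arbitrarily. Denote the other child by $\nu''$, and let $p_\nu=w_{\nu'}/w_\nu\le1/2$.

Choose a root with probability proportional to its weight. Then descend to a leaf, choosing each child with probability proportional to its weight. The descent visits $\nu$ with probability $w_\nu/W$. Let $Y$ be the value of $m$ at the final leaf. Then $\|Y\|\le1$ and $\E[Y\mid\nu\text{ is visited}]=m_\nu$.

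\emph{Step 1: there are few light steps.} The expected number of steps to a light child is
\[
\mu=\E\sum_{\nu\text{ visited}}p_\nu=\frac1W\sum_\nu w_{\nu'},
\]
where the sums run over internal nodes. We bound $\mu$ in two ways.

Consider the sum of $\min\{w,w'\}$ over all unordered pairs of members of the collection. An insertion of weight $w$ raises it by at most $2Kw$. The merge at $\nu$ lowers it by at least $w_{\nu'}$, because the merged pair disappears and $\min\{\cdot,w\}$ is subadditive. The sum starts at zero and stays nonnegative, so $\mu\le2K$.

Next, let $H_2$ be the binary entropy. The entropy of the leaf given the root equals $\E\sum_{\nu\text{ visited}}H_2(p_\nu)$ and is at most $\log_2(2T)$. Since $H_2(p)\ge2p$ on $[0,1/2]$, we get $\mu\le\frac12\log_2(2T)\le\log_2T$. The two bounds give $\mu\le2n$.

\emph{Step 2: the heights are bounded by a dual martingale.} The height at $\nu$ equals $w_\nu p_\nu(1-p_\nu)\|m_{\nu'}-m_{\nu''}\|$. Let $g_\nu$ norm $m_{\nu'}-m_{\nu''}$. Attach to the step taken at $\nu$ the martingale difference
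\[
\xi_\nu=\big(\mathbf 1\{\text{the step is light}\}-p_\nu\big)\,g_\nu .
\]
Conditioning on the child that is chosen gives
\[
\E[\ip{\xi_\nu}{Y}\mid\nu\text{ is visited}]=p_\nu(1-p_\nu)\ip{g_\nu}{m_{\nu'}-m_{\nu''}} .
\]
Let $\Xi$ be the sum of the $\xi_\nu$ along the descent. The sum of all heights therefore equals $W\,\E\ip{\Xi}{Y}$, which is at most $W\,\E\|\Xi\|_*$.

\emph{Step 3: the martingale can be shortened.} Cut the descent into runs. A run ends after a light step, or as soon as the sum of its values $p_\nu$ reaches $1/2$, or at the leaf. The steps before the last one in a run are not light and contribute norm less than $1/2$ in total. The last step contributes norm at most $1$. By optional stopping, the sums over the runs are thus martingale differences of norm at most $3/2$.

Let $\kappa$ be the number of runs. It is at most the number of light steps, plus $2\sum_{\nu\text{ visited}}p_\nu$, plus one. Hence $\E\kappa\le3\mu+1$. Group the runs $n$ at a time, padding with zeros. Whether a group is nonempty is known when it starts, so Lemma~\ref{lem:sym} applies conditionally to each group. This gives
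\[
\E\|\Xi\|_*\le3R_n\,\E\lceil\kappa/n\rceil\le3R_n\,\frac{\E\kappa+n-1}{n}\le3R_n\Big(1+\frac{3\mu}{n}\Big)\le21R_n .\qedhere
\]
\end{proof}

\subsection{The Tour}

We work in the general setting of Theorem~\ref{thm:upper}, where $u_t$ and $\OO_t$ are determined before the eviction in epoch $t$. A fixed sequence with an optimal schedule is a special case. Let $\pi_t\in\OO_{t-1}$ be the index of a model nearest to $u_t$, and let $v_t=\|u_t-u_{\pi_t}\|$. Thus $\cost(\OO)=\sum_tv_t$.

\begin{lemma}\label{lem:rent}
If $K\ge2h$, then $(K-2h+1)\,\E\sum_t\lambda_t\le42R_n\,\E[\cost(\OO)]$.
\end{lemma}

\begin{proof}
For the analysis only, we maintain a directed cycle on $\HH_t\cup\OO_t$. An edge from $i$ to $j$ carries a weighted vector $(u_j-u_i,w)$. Initially the cycle is a loop at $0$ of weight zero. To \emph{delete} an index, we merge its incoming and outgoing edges. Epoch $t$ changes the cycle in three stages.
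\begin{enumerate}
\item Place $t$ immediately after $\pi_t$. To do so, insert the weighted vectors $(u_t-u_{\pi_t},v_t)$ and $(u_{\pi_t}-u_t,v_t)$, and merge the second with the old outgoing edge of $\pi_t$.
\item Delete the indices outside $\HH_t^+\cup\OO_t$.
\item If the learner evicts an index that is not in $\OO_t$, delete it.
\end{enumerate}
There are never more than $K+h+2\le2K+1$ weighted vectors, and the total inserted weight is $2\cost(\OO)$. By Lemma~\ref{lem:merge}, the heights of all merges sum to at most $42R_n\cost(\OO)$ for every outcome of the evictions.

Now consider an epoch with $\lambda_t>0$, just after stage 2. Call $j\in\HH_t^+$ \emph{good} if $j\notin\OO_t$ and both of its neighbors on the cycle belong to $\HH_t^+$. A member of $\OO_t\cap\HH_t^+$ prevents only itself from being good, and a member of $\OO_t\setminus\HH_t^+$ prevents only its two neighbors. So at least $K+1-2h$ indices are good.

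Let $j$ be good, with predecessor $i$, successor $i'$, incoming edge $(a,w)$ and outgoing edge $(a',w')$. The cycle has at least three vertices, so $i,i'\in\HH_t^+\setminus\{j\}$. Since $d_j>0$, we have $w+w'>0$, and
\[
d_j\le\Big\|u_j-\frac{w'u_i+wu_{i'}}{w+w'}\Big\|=\frac{\|w'a-wa'\|}{w+w'} .
\]
The right side is the height of the merge that deletes $j$. The learner evicts $j$ with probability $\lambda_t/d_j$. Hence the expected height in stage 3 is at least $(K+1-2h)\lambda_t$. Sum over $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\Psi_t=\sum_{j\in\OO_t}\dist(u_j,\conv\HH_t)$, so that $\Psi_0=0$. Let $\Delta_t$ be the quantity $\Delta$ of Lemma~\ref{lem:insert} for $w=u_{\pi_t}$. Adding $u_t$ to the hull increases no distance, lowers the distance of $u_{\pi_t}$ by $\Delta_t$, and makes the distance of $u_t$ zero. Since $\OO_t\subseteq\OO_{t-1}\cup\{t\}$,
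\[
\sum_{j\in\OO_t}\dist(u_j,\conv\HH_t^+)\le\Psi_{t-1}-\Delta_t .
\]
Lemma~\ref{lem:evict} then gives $\E\Psi_t\le\E[\Psi_{t-1}-\Delta_t+h\lambda_t]$. Summing over $t$ and using $\Psi_T\ge0$ and Lemma~\ref{lem:rent}, we obtain
\[
\E\sum_t\Delta_t\le h\,\E\sum_t\lambda_t\le\gamma\,\E[\cost(\OO)] .
\]
By Lemma~\ref{lem:insert}, $\E[\ALG]\le\E\sum_t(2v_t+\Delta_t)\le(2+\gamma)\E[\cost(\OO)]$. In an inner product space, the same lemma and the Cauchy--Schwarz inequality give the factor $1+\gamma+\sqrt{2\gamma}\le(1+\sqrt\gamma)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof has three steps.
\begin{enumerate}
\item[(1)] We define a random stream in which concepts drift along curves and old positions recur at many time scales (Lemma~\ref{lem:stream}).
\item[(2)] We show that a learner with budget $K$ can prepare for only $O(K)$ of these recurrences at once, if the curves bend at every scale (Lemmas~\ref{lem:linear} and~\ref{lem:convex}).
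\item[(3)] We build such a curve from a martingale that nearly attains $R_n$ (Lemma~\ref{lem:curve}).
\end{enumerate}

\subsection{A Stream with Recurrences at Many Scales}

Fix integers $D,N\ge1$ and let $L=2^{D+1}$. A \emph{curve} is a map $\Gamma$ from $\{0,\ldots,L\}$ to a normed space, not identically zero, with $\Gamma(0)=0$ and $\|\Gamma(s)-\Gamma(s-1)\|\le1$.

For $0\le l\le D$, split the steps $1,\ldots,L$ into \emph{level-$l$ blocks} $\{a+1,\ldots,a+2^{l+1}\}$, where $a$ is a multiple of $2^{l+1}$. Let $\sigma_l(s)$ be $+1$ on the first half of each such block and $-1$ on the second half. Let $\tau_l(s)=\sum_{r=1}^s\sigma_l(r)$. This function vanishes at the multiples of $2^{l+1}$ and takes its maximum $2^l$ at each \emph{midpoint} $a+2^l$.

For $1\le l\le D$, call level $l$ \emph{open} at step $s$ if $s$ lies in the last quarter of its level-$l$ block. The \emph{marks} of that block are $a$, $a+2^{l-1}$ and $a+2^l$. Each of these levels is open at exactly $L/4$ steps.

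Given curves $\Gamma_1,\ldots,\Gamma_N$, the stream is as follows. At step $s=1,\ldots,L$, it presents $\Gamma_1(s),\ldots,\Gamma_N(s)$ and then makes $h$ independent draws. A draw selects each pair $(i,l)$ with $l$ open at $s$ with probability $2^{-l}/(4ND)$. It then presents $\Gamma_i(r)$ for a uniformly random mark $r$ of the current level-$l$ block. We call this a \emph{recurrence}. With the remaining probability, the draw presents $0$. The stream has $L(N+h)$ models.

\begin{lemma}\label{lem:stream}
Let $N+1\le h/2$. Suppose that every set $A$ which the learner can use for a draw at step $s$ satisfies
\begin{equation}\label{eq:G}
\sum_{i=1}^N\ \sum_{l\text{ open at }s}2^{-l}\sum_{\text{marks }r}\dist(\Gamma_i(r),A)\ge G_s ,
\end{equation}
and that the average of $G_1,\ldots,G_L$ is at least $G>0$. Then some outcome of the stream has $\E[\ALG]\ge\dfrac{hG}{24N^2D}\,P_h>0$.
\end{lemma}

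\begin{proof}
The learner chooses $A$ before the draw, so a draw at step $s$ costs it at least $G_s/(12ND)$ in expectation. Its expected total cost is at least $hLG/(12ND)$. Every outcome has $P_h>0$, so it suffices to show that $\E P_h\le2NL$.

The benchmark keeps $u_0$ and the latest point of each curve. Following the curves then costs at most $NL$, and at least $h/2$ slots are spare. Say that a block $\{a+1,\ldots,a+2^{l+1}\}$ \emph{touches} $r$ if $a\le r\le a+2^{l+1}$. Call a recurrence with mark $r$ \emph{crowded} if at least $h/2$ other recurrences belong to blocks that touch $r$.

For a recurrence of $\Gamma_i(r)$ that is not crowded, the benchmark holds this model in a spare slot from step $r$ until it recurs. A slot is available, because every spare slot in use at step $r$ serves another recurrence whose block touches $r$. Such a recurrence costs nothing. A crowded recurrence at level $l$ costs at most $2^{l+1}$, using the latest point of its curve.

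For one curve and one block, the expected number of recurrences is $h\,2^{l-1}\cdot2^{-l}/(4ND)=h/(8ND)$. At most $2ND$ pairs of a curve and a block touch $r$. Given the outcome of one draw, the number of other recurrences that touch its mark is thus a sum of independent indicators with mean at most $h/4$. By Chebyshev's inequality, the recurrence is crowded with probability at most $4/h$. The expected sum of $2^{l+1}$ over all recurrences is $ND\cdot L\cdot h/(8ND)=hL/8$. Hence $\E P_h\le NL+L/2\le2NL$.
\end{proof}

\subsection{Linear and Convex Learners}

\begin{lemma}\label{lem:linear}
Let $N+1\le h/2$ and $ND\ge64K$. In Euclidean space of dimension at least $ND$, there are curves for which every linear learner with budget $K$ has ratio at least $h\sqrt D/(384ND)$ on some outcome of the stream.
\end{lemma}

\begin{proof}
Take orthonormal vectors $e_{i,l}$ and let $\Gamma_i(s)=D^{-1/2}\sum_{l=0}^{D-1}\tau_l(s)e_{i,l}$. Every step has norm $1$. On the three marks of a level-$l$ block, $\tau_j$ is affine for $j\ge l$ and zero for $j\le l-2$. Therefore
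\[
2\Gamma_i(a+2^{l-1})-\Gamma_i(a)-\Gamma_i(a+2^l)=2^lD^{-1/2}e_{i,l-1}.
\]
For a subspace $A$, the three distances thus sum to at least $2^{l-1}D^{-1/2}\dist(e_{i,l-1},A)$.

If $\dim A\le K$, the squared distances from $k$ orthonormal vectors to $A$ sum to at least $k-K$. So do the distances, since each is at most $1$. With $o_s$ levels open at step $s$, \eqref{eq:G} holds with $G_s=(No_s-K)/(2\sqrt D)$. The average of $o_s$ is $D/4$, so we may apply Lemma~\ref{lem:stream} with $G=N\sqrt D/16$.
\end{proof}

For convex learners we need the following property.

\begin{definition}
A curve $\Gamma$ has \emph{margins} $b_1,\ldots,b_D\ge0$ if, for each $1\le l\le D$ and each level-$l$ block with midpoint $q$, there is a functional $\psi$ of norm at most $1$ such that
\[
\ip{\psi}{\Gamma(q)-\Gamma(r)}\ge b_l\,|q-r|\qquad\text{for all }0\le r\le q+2^l .
\]
\end{definition}

\begin{lemma}\label{lem:convex}
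Let $N+1\le h/2$ and $ND\ge64K$. Let $\Gamma$ be a curve in a normed space $Y$ with margins $b_l$, where $b=\sum_lb_l>0$ and $\max_lb_l\le4b/D$. Let $\Gamma_i$ be the copy of $\Gamma$ in the $i$-th component of $\ell_p^N(Y)$. Then every convex learner with budget $K$ has ratio at least $hb/(1536ND)$ on some outcome of the stream.
\end{lemma}

\begin{proof}
Consider a draw at step $s$. Each point chosen by the learner is a convex combination of earlier models. It can therefore be written as $(\E\Gamma(r_1),\ldots,\E\Gamma(r_N))$, where $r_1,\ldots,r_N\in\{0,\ldots,s\}$ are random and at most one of them is nonzero in each outcome. For an open level $l$, let $q_l$ be the midpoint of the current block. Say that the point \emph{covers} $(i,l)$ if $\E|r_i-q_l|\le2^l/8$.

A point covers at most two pairs. Indeed, $q_l\ge2^l$, so covering $(i,l)$ forces $\Pr[r_i\ne0]\ge7/8$. This determines $i$. Moreover $2^{l-1}<s-q_l\le2^l$, so covering forces $\frac38\,2^l<s-\E r_i\le\frac98\,2^l$. This leaves at most two values of $l$. Hence at most $2K$ pairs are covered in total.

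Suppose that $l$ is open and no point covers $(i,l)$. Apply the functional $\psi$ of the current block to component $i$. Its value at $\Gamma_i(q_l)$ exceeds its value at each of the learner's points by at least $b_l2^l/8$. The same is then true on their convex hull $A$, so $\dist(\Gamma_i(q_l),A)\ge b_l2^l/8$. Thus \eqref{eq:G} holds with
\[
G_s=\frac18\Big(N\sum_{l\text{ open at }s}b_l-2K\cdot\frac{4b}D\Big).
\]
The average of $G_s$ is $\frac18(Nb/4-8Kb/D)\ge Nb/64$. Apply Lemma~\ref{lem:stream}.
\end{proof}

\subsection{From a Martingale to a Curve}

\begin{lemma}\label{lem:curve}
Let $k\ge1$, $D=2k$ and $p\in[1,\infty]$. For some $Q_0=O(k^3)$ there is a curve in $\ell_p^{Q_0}(X)$ with margins that satisfy $b=\sum_lb_l\ge R_k(X)/36$ and $\max_lb_l\le4b/D$.
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale with large variation.} By the definition of $R_k$, there are functions $g_j^0(\varepsilon_{<j})$ in the dual unit ball and a function $F(\varepsilon)$ in the unit ball of $X$ with $\E\ip{\sum_j\varepsilon_jg_j^0}{F}\ge R_k/2$. Let $z_j(\varepsilon_{<j})=\E[\varepsilon_jF\mid\varepsilon_{<j}]$. Then $\|z_j\|\le1$, $F-\E F=\sum_j\varepsilon_jz_j$, and
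\[
V:=\sum_{j=1}^k\E\|z_j\|\ge\sum_{j=1}^k\E\ip{g_j^0}{z_j}\ge R_k/2 .
\]
Let $g_j(\varepsilon_{<j})$ norm $z_j(\varepsilon_{<j})$. Fix a unit vector $x_0$ and a functional $g_0$ that norms it.

\emph{Step 2: a random velocity.} Let $\omega$ consist of an offset $\omega_0$, uniform on $\{1,\ldots,k\}$, and independent uniform signs $\omega_1,\ldots,\omega_k$. We drive step $j$ of the martingale by level $\omega_0+k-j$. That is, we set
\[
\varepsilon_j(s)=\omega_j\,\sigma_{\omega_0+k-j}(s),\qquad
f(s,\omega)=x_0+\sum_{j=1}^k\varepsilon_j(s)\,z_j(\varepsilon_{<j}(s)).
\]
Then $\|f(s,\omega)\|\le3$ and $\E_\omega f(s,\omega)=x_0$.

Let $I$ be a level-$l$ block, and put $j=\omega_0+k-l$. If $1\le j\le k$, then $\varepsilon_{<j}(s)$ involves only levels above $l$ and is the same for all $s\in I$. In this case define $\phi_I(\omega)=\omega_j\,g_j(\varepsilon_{<j}(s))$ with $s\in I$. Otherwise define $\phi_I(\omega)=0$. Also define
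\[
\alpha_l=\frac1k\sum_{\substack{1\le j\le k\\ 1\le l+j-k\le k}}\E\|z_j\| .
\]
Then $\sum_{l=1}^D\alpha_l=V$ and $\alpha_l\le V/k\le1$.

Let $s$ be any step, and let $I'$ be its level-$l$ block. We expand $\E_\omega\ip{\phi_I}{f(s,\omega)}$ for a fixed offset. The term $x_0$ and the terms of index less than $j$ vanish on averaging over $\omega_j$. A term of index $i>j$ vanishes on averaging over $\omega_i$. Only term $j$ remains, and $\varepsilon_{<j}(s)$ is uniformly distributed. Averaging over the offset therefore gives
\[
\E_\omega\ip{\phi_I(\omega)}{f(s,\omega)}=\sigma_l(s)\,\alpha_{I,I'},\qquad|\alpha_{I,I'}|\le\alpha_l,\qquad\alpha_{I,I}=\alpha_l ,
\]
where $\alpha_{I,I'}$ depends only on the two blocks.

\emph{Step 3: margins in expectation.} Let $\psi_I=\phi_I+\frac{\alpha_l}2g_0$, which has norm at most $3/2$. Complete blocks contribute nothing to the partial sums of the last display. So, with $I'$ the level-$l$ block of $r$,
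\[
\Theta(r):=\sum_{s=1}^r\E_\omega\ip{\psi_I(\omega)}{f(s,\omega)}=\alpha_{I,I'}\,\tau_l(r)+\frac{\alpha_lr}2 ,\qquad\Theta(0)=0 .
\]
Let $q$ be the midpoint of $I$. For $r\le q$, the first term is at most $\alpha_l2^l$, which is its value at $q$. For $q<r\le q+2^l$, it equals $\alpha_l(2^l-(r-q))$. In both cases,
\begin{equation}\label{eq:margin}
\Theta(q)-\Theta(r)\ge\frac{\alpha_l}2\,|q-r| .
\end{equation}

\emph{Step 4: sampling.} The variables $\ip{\psi_I(\omega)}{f(s,\omega)}$ lie in $[-9/2,9/2]$, and there are at most $L^2=2^{4k+2}$ pairs $(I,s)$. Also $V/(8k)\ge1/(16k)$. By Hoeffding's inequality and a union bound, there are $Q_0=O(k^3)$ samples $\omega^{(1)},\ldots,\omega^{(Q_0)}$ for which all these empirical means are within $V/(8k)$ of their expectations. Define
\[
\Gamma(r)=\tfrac13\,Q_0^{-1/p}\sum_{s=1}^r\big(f(s,\omega^{(i)})\big)_{i\le Q_0},\qquad
\psi=\tfrac23\,Q_0^{-1+1/p}\big(\psi_I(\omega^{(i)})\big)_{i\le Q_0}.
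\]
The steps of $\Gamma$ and the functional $\psi$ have norm at most $1$. By \eqref{eq:margin}, $\Gamma$ has margins
\[
b_l=\frac29\max\Big\{0,\ \frac{\alpha_l}2-\frac V{8k}\Big\},
\]
where we use the zero functional when $b_l=0$. Finally, $b\ge\frac29(V/2-V/4)=V/18\ge R_k/36$ and $b_l\le V/(9k)\le4b/D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $k=\lceil n/8\rceil$, $D=2k$ and $N=\lceil64K/D\rceil$. Then $N\le32K$, $64K\le ND\le66K$, $n\le4D$ and $R_n\le8R_k$. Since $2^n\le2T$, the length of the stream is
\[
2^{D+1}(N+h)\le8(2T)^{1/4}\cdot33K .
\]
This is at most $T$ when $T\ge CK^2$ and $C$ is large. We pad the stream with zeros, which are free for the schedule in Lemma~\ref{lem:stream}.

Suppose first that $N+1\le h/2$. Lemmas~\ref{lem:convex} and~\ref{lem:curve} give ratio $\Omega(hR_n/K)$ for convex learners in $\ell_p^Q(X)$, where $Q=NQ_0=O(Kk^2)=O(K^3)$. Lemma~\ref{lem:linear} gives ratio $\Omega(h\sqrt n/K)$ for linear learners.

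If instead $N+1>h/2$, then $h<4N\le264K/D$. Both $hR_n/K$ and $h\sqrt n/K$ are then at most $hn/K\le1056$.

In either case it remains to show that the ratio is at least a constant. Present the same unit vector $T$ times, so that $P_h=1$. A convex learner pays at least $1$. If the vector is uniform over $2K$ orthonormal vectors, a linear learner pays at least $1/2$ in expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

\begin{proof}
Lemma~\ref{lem:classical}(i) shows that (c) implies (b). If (b) holds, choose $K\ge4h$ with $R_K/K\le1/(84h)$. Theorem~\ref{thm:upper} then gives ratio $3$ for all $T$, which is (a).

Now suppose that (c) fails. Fix $h\ge4$ and any budget $K$, and let $N=1$ and $D=64K$. Take $x_i$ and $f_j$ from Lemma~\ref{lem:classical}(ii) with $L=2^{D+1}$, and let $\Gamma(r)=x_1+\cdots+x_r$. For a midpoint $q$, the functional $\psi=\frac13f_1-\frac23f_{q+1}$ has norm at most $1$, and
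\[
\ip{\psi}{\Gamma(r)}=\frac r6-\frac{\max\{0,r-q\}}3=\frac{q-|q-r|}6 .
\]
So $\Gamma$ has margin $1/6$ at every level. By Lemma~\ref{lem:convex}, every convex learner with budget $K$ has ratio at least $h/9216$ on some sequence in $X$. Since $h$ and $K$ are arbitrary, (a) fails.
\end{proof}

\end{document}
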